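# Half-Space Representations of Definable Sets in Trees and Similar Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grohe and Turán proved that monadic second-order (MSO) formulas have bounded Vapnik-Chervonenkis dimension over structures of bounded clique-width. We strengthen this to bounded sign-rank: for any number of free variables and parameters, the definable sets are traces of half-spaces in a space of fixed dimension. For tree automata with $m$ states, one free variable and $\ell\ge2$ parameters, the optimal dimension is $\Theta(m^2\ell)$. We also prove bounded sign-rank for all first-order formulas over binary structures of bounded merge-width. Finally, over any monadically dependent class of binary structures, every first-order concept class has sign-rank $N^{o(1)}$ on every set of $N$ examples. Among hereditary classes, this property characterizes monadic dependence.

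## 1. Introduction

Many learning algorithms map their examples to vectors and then search for a separating hyperplane. The least dimension in which one such map turns every member of a concept class into a half-space is the *sign-rank* of the class. The Vapnik-Chervonenkis dimension, or VC-dimension, is at most the sign-rank. There is no bound in the other direction: classes of VC-dimension 2 on $N$ points can have sign-rank $N^{1/2-o(1)}$ [3].

We study concept classes defined by a formula $\varphi(\bar x,\bar y)$ in a finite structure, where $\bar x$ ranges over examples and the parameters $\bar y$ select a concept. Grohe and Turán [18] bounded the VC-dimension for MSO over structures of bounded clique-width, and for first-order logic (FO) over structures of bounded local clique-width. Later work enlarged the classes of structures and sharpened the count of concepts on a finite sample. Adler and Adler [1] treated nowhere dense classes. Optimal VC-density bounds are due to Pilipczuk, Siebertz and Toruńczyk [24] for those classes, and to Paszke and Pilipczuk [23] for MSO and bounded clique-width. Dreier, Mählmann, McCarty, Pilipczuk and Toruńczyk [10] proved almost linear neighborhood complexity for all monadically dependent graph classes. By the example above, even a quadratic bound on the number of concepts leaves room for polynomial sign-rank.

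The closest results on sign-rank concern graphs, that is, formulas $\varphi(x,y)$ with two variables. Esperet, Harms and Kupavskii [14] bound it for structurally bounded expansion. Joret, Micek, Pilipczuk and Walczak [21] show that digraphs of bounded clique-width are Boolean combinations of boundedly many linear orders, which yields the two-variable case of our MSO theorem. Orders with low crossing number [3, 10] yield the two-variable case of our theorem on monadic dependence. Our subject is formulas with *arbitrarily many* variables. Already on trees, these are not bounded Boolean combinations of binary relations (Remark 10).

We show that **every MSO formula has bounded sign-rank over structures of bounded clique-width** (Theorem 9). In fact, the truth of $\varphi(a_1,\dots,a_n)$ is the sign of a sum of boundedly many products $f_1(a_1)\cdots f_n(a_n)$. For tree automata with one free variable we determine the worst-case sign-rank up to a constant factor (Theorem 7 and Example 8). It is $\Theta(m^2\ell)$, whereas the worst-case VC-dimension is $\Theta(m\ell)$ [18].

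For first-order logic over binary structures we prove two results. **Every FO formula has bounded sign-rank over classes of bounded merge-width** (Theorem 12). These include planar graphs, graphs of bounded degree, and all classes of bounded expansion or bounded twin-width. Over **monadically dependent classes**, which include those of bounded local clique-width, **the sign-rank on $N$ examples is $N^{o(1)}$** (Theorem 14). On every other hereditary class some formula has the maximum possible sign-rank $N$. For graph classes closed under subgraphs we obtain a trichotomy (Corollary 23).

Sections 2 and 3 fix notation and develop a version of sign-rank for functions that behaves well under composition. Sections 4 and 5 deal with trees and clique-width, Section 6 with merge-width, and Section 7 with monadic dependence. Section 8 lists open problems.

## 2. Definability

Vocabularies are finite and relational, and structures are finite. The universe of $\mathcal A$ is $A$. A structure is *binary* if its relations have arity at most 2. All free variables are individual variables. We write $\varphi(\mathcal A)$ for the relation defined by $\varphi$. For a formula $\varphi(\bar x,\bar y)$, the concept class $\mathcal C(\varphi,\mathcal A)$ consists of the sets $\{\bar a\mid\mathcal A\models\varphi(\bar a,\bar b)\}$. We put $[n]=\{1,\dots,n\}$, and $\bar u_J$ is the subtuple of $\bar u$ with indices in $J$.

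The *$q$-type* of a tuple is the set of FO formulas of quantifier rank at most $q$ that it satisfies. The $0$-type is denoted by $\operatorname{atp}$. For a partition $P$ of $A$, $\operatorname{tp}^P_q$ is the $q$-type in the expansion of $\mathcal A$ by one unary predicate for each class of $P$. We identify partitions with equivalence relations, and $|P|$ is the number of classes. We use the back-and-forth characterization of types, and the fact that $q$-types in a disjoint union are determined by $q$-types in the summands.

A class $K$ is *monadically dependent* if, for every finite set of new unary symbols, every FO formula $\varphi(\bar x,\bar y)$ has bounded VC-dimension on the class of all expansions of members of $K$ by these symbols. For graphs, this is equivalent to the usual definition by transductions [4]. The property survives adding finitely many unary predicates and relations defined by fixed formulas.

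## 3. Sign-rank

**3.1. Relations and functions.** A real function on a product $X_1\times\dots\times X_n$ of finite sets has *rank* at most $D$ if it is a sum of $D$ products $f_1(x_1)\cdots f_n(x_n)$. The *sign-rank* $\operatorname{sr}(R)$ of a relation $R\subseteq X_1\times\dots\times X_n$ is the least rank of a function that is positive on $R$ and negative elsewhere. The sign-rank of a concept class is that of its membership relation. Grouping the factors belonging to $\bar x$ and to $\bar y$ gives
$$\operatorname{VC}(\mathcal C(\varphi,\mathcal A))\le\operatorname{sr}(\mathcal C(\varphi,\mathcal A))\le\operatorname{sr}(\varphi(\mathcal A)).$$

We shall compute with intermediate values, such as tree nodes, that range over large sets.

**Definition 1** Let $g$ be a partial function from $X_1\times\dots\times X_n$ to a finite set $W$. Its *selection rank* $\operatorname{sel}(g)$ is the least $D\ge1$ with the following property. For every $d$, every labeling $\lambda:W\to\mathbb R^d$ and every $\varepsilon>0$, there is a map $F:X_1\times\dots\times X_n\to\mathbb R^d$ such that

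- every coordinate of $F$ has rank at most $D$, and
- whenever $g(\bar x)$ is defined, some positive multiple of $F(\bar x)$ has distance less than $\varepsilon$ from $\lambda(g(\bar x))$.

The labeling $\pm1$ shows that the sign-rank of a relation is at most the selection rank of its characteristic function. Composing sign representations by approximation and separation of scales is a familiar idea for Boolean functions [5, 19].

**Lemma 2**

*(a) A function depending on only one argument has selection rank 1. Restricting the domain, adding dummy arguments, and applying a map to the value do not increase selection rank.*

*(b) The function $\bar x\mapsto h(g(\bar x),\bar x)$ has selection rank at most $\operatorname{sel}(h)\operatorname{sel}(g)$.*

*(c) If $s$ takes values in $[c]$ and $g(\bar x)=g_{s(\bar x)}(\bar x)$, then $\operatorname{sel}(g)\le\operatorname{sel}(s)\sum_i\operatorname{sel}(g_i)$. In particular, a pair $(h,s)$ has selection rank at most $c\operatorname{sel}(h)\operatorname{sel}(s)$.*

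*(d) The test $i\le j$ on finite sets of integers has selection rank at most 2.*

*(e) Let $(W_\mu)$ be a finite family of sets, with every element in at most $\Omega\ge1$ of them. The test $v\in W_\mu$, as a function of $(\mu,v)$, has selection rank at most $2\Omega+1$. If each $g_\mu$ is a function on $W_\mu^n$ of selection rank at most $D$, then $(\mu,\bar v)\mapsto(\mu,g_\mu(\bar v))$ has selection rank at most $D\Omega^n$.*

*Proof:* Part (a) is immediate.

For (b), choose $H$ for $h$, $\lambda$ and $\varepsilon$. Write its coordinates as $H_j(w,\bar x)=\sum_i\alpha_{ji}(w)f_{ji}(\bar x)$, with $\operatorname{sel}(h)$ terms and each $f_{ji}$ of rank at most one. Choose $G=(G_{ji})$ for $g$, the labeling $(\alpha_{ji})$ and an error $\varepsilon'$. Put $F_j=\sum_iG_{ji}f_{ji}$. A positive multiple of $F(\bar x)$ is within $O(\varepsilon')$ of $H(g(\bar x),\bar x)$. All sets are finite, so a small $\varepsilon'$ suffices.

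For (c), the function $(i,\bar x)\mapsto g_i(\bar x)$ has selection rank at most $\sum_i\operatorname{sel}(g_i)$. Apply (b).

For (d), use $M^{2i}\lambda(\text{no})+M^{2j+1}\lambda(\text{yes})$ with $M$ large.

For (e), take the indices $\mu$ to be integers. The test is represented, for small $\delta>0$, by
$$\delta\lambda(\text{yes})+\lambda(\text{no})\prod_{\mu':\,v\in W_{\mu'}}(\mu-\mu')^2,$$
a polynomial in $\mu$ of degree at most $2\Omega$. Next, represent each $g_\mu$ for the labeling $\lambda(\mu,\cdot)$. A coordinate has the form $\sum_{i\le D}\prod_jf_{\mu ij}(v_j)$. For fixed $i,j,v$, interpolate the at most $\Omega$ relevant values $f_{\mu ij}(v)$ by a polynomial in $\mu$ of degree less than $\Omega$. Expanding the products gives the bound. □

In particular, the order and equality pattern of a bounded number of integers has bounded selection rank.

**3.2. Rectangle lists.** The next construction supplies the basic functions for Sections 4 and 6.

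**Definition 3** A *rectangle list* on sets $X,Y$ consists of partitions $P_t$ of $X$ and $P'_t$ of $Y$, and rectangles $X_t\times Y_t$, for $t=1,\dots,\omega$. Each partition refines the next one on its side, and $X_t,Y_t$ are unions of classes of $P_t,P'_t$. Put $R_t=\bigcup_{s\le t}X_s\times Y_s$.

The list has *width* at most $k$ if, for every $t$, the $R_t$-neighbors of $X_t$ lie in at most $k$ classes of $P'_t$, and those of $Y_t$ lie in at most $k$ classes of $P_t$.

Its *first-hit function* maps $(x,y)\in R_\omega$ to the least $t$ with $(x,y)\in X_t\times Y_t$, together with the classes of $x$ in $P_t$ and of $y$ in $P'_t$.

**Lemma 4** *The first-hit function of a list of width at most $k$ has selection rank at most $6k+2$.*

*Proof:* Splitting a step into several steps with the same partitions does not increase the width. So assume that $X_t$ and $Y_t$ are single classes. Let $f_t(x,y)$ be the least $s\ge t$ with $(x,y)\in X_s\times Y_s$, or $\infty$ if there is none. It suffices to represent $f_1$.

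Fix $\lambda$ and $\varepsilon<1$, and append a constant coordinate 1 to $\lambda$. The vectors having a positive multiple at distance less than $\varepsilon$ from $\lambda(s)$ form an open cone $C_s$ that does not contain $0$.

Regard $X$ and $Y$ as disjoint. Each element $v$ will carry a real number $\theta_v$ and vector-valued polynomials $p_v,L_v$ in one variable, of degrees at most $3k$ and $k$. Put
$$F(x,y)=p_x(\theta_y)+p_y(\theta_x).$$
Every coordinate of $F$ has rank at most $6k+2$.

We go through rounds $t=\omega,\dots,1$. In round $t$ we *treat* first $X_t$ and then $Y_t$. Two elements of one side are in the same *cell* if they belong to exactly the same sets treated so far. Thus in round $t$ each class of $P_t$ or $P'_t$ lies in one cell. At the start of the round and after each treatment, the following hold.

1. The data $\theta,p,L$ are constant on cells, and distinct cells of one side have distinct $\theta$.
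2. $F$ vanishes on $R_t$.
3. If $F(x,y)\ne0$, then $F(x,y)\in C_{f_1(x,y)}$.
4. If $F(x,y)=0$, then $L_x(\theta_y)$ and $L_y(\theta_x)$ lie in $C_{f_{t+1}(x,y)}$.

Initially $\theta=0$, $p=0$ and $L=\lambda(\infty)$.

We describe the treatment of $X_t$; that of $Y_t$ is symmetric. Let $\theta,p,L$ be the common data of $X_t$. At most $k$ cells contain an $R_t$-neighbor of $X_t$. Choose representatives $y_1,\dots,y_j$ of them. By (1) and (2), $F$ vanishes between $X_t$ and these cells. On $X_t$, add to $p(\xi)$ the polynomial
$$\delta L(\xi)\prod_{i\le j}(\xi-\theta_{y_i})^2.$$
For small $\delta>0$, nonzero entries of $F$ stay in their cones. Entries between $X_t$ and the $j$ chosen cells stay zero. Any other zero entry $(x,y)$ with $x\in X_t$ becomes a positive multiple of $L(\theta_y)$. Such a pair is outside $R_t$, so $f_1(x,y)=f_{t+1}(x,y)$, and (3) follows from (4).

Next, on $X_t$, replace $\theta$ by $\theta+\gamma$. Subtract from $p$ the polynomial of degree less than $j$ whose value at $\theta_{y_i}$ is $p_{y_i}(\theta+\gamma)-p_{y_i}(\theta)$. This keeps all remaining zero entries zero. The changes tend to $0$ with $\gamma$ and the cones are open, so (1)–(4) hold for a small $\gamma\neq0$.

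After both treatments, the zero entries in the rows of $X_t$ lie in at most $k+1$ cells, because treating $Y_t$ splits at most one cell. The function $f_t$ is constant on each product of two cells. On $X_t$, replace $L$ by a polynomial of degree at most $k$ that takes the value $\lambda(f_t)$ at each of these cells. Do the same on $Y_t$. In all other rows and columns $f_t=f_{t+1}$, so (4) holds for the next round.

After round 1, add $\delta L_x$ to $p_x$ for all $x\in X$, with $\delta>0$ small. Now $F(x,y)\in C_{f_1(x,y)}$ for every pair. □

## 4. Definability in trees

**4.1. Trees and automata.** We use the model of [18]. Trees are ordered, binary and labeled by a finite alphabet $\Sigma$. An automaton $\mathfrak A$ with $n$ *pebbles* is a deterministic bottom-up automaton over $\Sigma\times\{0,1\}^n$, where the extra bits mark the entries of an $n$-tuple of nodes. The accepted tuples form the relation $\mathfrak A(\mathcal T)$. If $n=1+\ell$ and the last $\ell$ pebbles are parameters, we obtain a concept class $\mathcal C(\mathfrak A,\mathcal T)$.

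Let $Q$ be the state set and $m=|Q|$. We replace each missing child by a dummy leaf with the special state $*$. Write $T_w$ for the subtree at $w$, and $\operatorname{lca}$ for the lowest common ancestor.

Let $\Phi$ be the set of pairs $(a,p)$, where $p\in Q$ if $a$ is an original node and $p=*$ if $a$ is a dummy. Let $\Phi_w$ consist of the pairs with $a\in T_w$. For $\alpha=(a,p)\in\Phi_w$, let $\alpha{\uparrow}w$ be the state reached at $w$ if the state at $a$ is set to $p$ and there are no pebbles in $T_w\setminus T_a$. This makes $\Phi$ a forest, in which the ancestors of $\alpha$ are the pairs $(w,\alpha{\uparrow}w)$.

**4.2. The sign-rank of automaton definable families.**

**Theorem 5** *For every $n\ge1$ there is a $c_n$ such that $\operatorname{sr}(\mathfrak A(\mathcal T))\le c_nm^{n-1}$ for every tree $\mathcal T$ and every automaton $\mathfrak A$ with $m$ states and $n$ pebbles.*

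We evaluate the automaton using one partial function. If $w$ has left child $w_1$ and right child $w_2$, and $\alpha\in\Phi_{w_1}$, $\beta\in\Phi_{w_2}$, put
$$\operatorname{join}(\alpha,\beta)=(w,\ \alpha{\uparrow}w_1,\ \beta{\uparrow}w_2).$$

**Lemma 6** *We have $\operatorname{sel}(\operatorname{join})\le12m+2$ and $\operatorname{sel}(\operatorname{lca})\le20$.*

*Proof:* Form a list with one step for each original node $w$, in postorder. At that step, call the dummy leaves and the earlier nodes *finished*. For each maximal finished subtree $T_v$, partition $\Phi_v$ by the value of $\alpha{\uparrow}v$. All other pairs form singleton classes. Use this partition on both sides, with the rectangle $\Phi_{w_1}\times\Phi_{w_2}$. All neighbors of its sides lie in $\Phi_{w_1}\cup\Phi_{w_2}$, so the width is at most $2m$. The first-hit function determines join.

For lca, use the rectangles $T_w\times T_w$, with the maximal finished subtrees and the remaining singletons as classes. This list has width at most 3. Apply Lemma 4 to both lists. □

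*Proof of Theorem 5:* Close the entries of $\bar u$ under lca. The *shape* of $\bar u$ records, for all $i,j,k$, whether $u_k$ equals $\operatorname{lca}(u_i,u_j)$, lies in its left subtree, lies in its right subtree, or none of these. Subtrees are intervals in preorder. So by Lemmas 2 and 6, both the number of shapes and the selection rank of the shape are bounded in terms of $n$. By Lemma 2(c) we may fix the shape.

We compute, from the bottom up, each node $v$ of the closure paired with its state in the run. If no other closure node lies below $v$, this pair is a function of one entry $u_i$.

Otherwise we take one element of $\Phi$ for each child of $v$. If the child's subtree contains closure nodes, we take the pair computed for the highest of them. If it contains none, then $v$ is an entry $u_i$, and we take the child with its pebble-free state, which is a function of $u_i$. One join followed by one transition gives the pair for $v$.

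At most $n-1$ closure nodes have another one below them, and each computed pair is used once. The pair for the highest closure node determines acceptance. By Lemma 2(b), acceptance has selection rank at most $(12m+2)^{n-1}$ on each shape. □

For one free variable, the dependence on the number of parameters is linear.

**Theorem 7** *If $\mathfrak A$ has $m$ states and $1+\ell$ pebbles, $\ell\ge1$, then $\operatorname{sr}(\mathcal C(\mathfrak A,\mathcal T))=O(m^2\ell)$, with an absolute constant.*

*Proof:* Let $\beta=(b,p)\in\Phi$, and let $x\notin T_b$ be an original node. Set the state at $b$ to $p$, put the variable pebble on $x$, and put no other pebble outside $T_b$. Let $\kappa(x,\beta)\in\Phi$ be $\operatorname{lca}(x,b)$ paired with its resulting state. There are four relative positions of $x$ and $b$, and each needs one join. Hence $\operatorname{sel}(\kappa)=O(m)$.

Number the forest $\Phi$ in depth-first order, and identify its elements with their numbers. Fix an original node $s$ and $Q'\subseteq Q$. The $m$ sets $\{\alpha\in\Phi_s\mid\alpha{\uparrow}s=p\}$ are disjoint intervals. So some polynomial of degree less than $m$ is positive on those with $p\in Q'$ and negative on the others.

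Represent $\kappa$ for the labeling $\alpha\mapsto(1,\alpha,\dots,\alpha^{m-1})$, with an error small enough to preserve the signs of these finitely many polynomials. Collect all factors depending on $x$, and a constant 1, in a vector $f(x)\in\mathbb R^{O(m^2)}$. For all $\beta,s,Q'$ with $b\in T_s$ there is then a vector $y$ such that, for $x\in T_s\setminus T_b$, the product $\langle f(x),y\rangle$ is positive if $\kappa(x,\beta){\uparrow}s\in Q'$ and negative otherwise.

Now fix the parameters, and let $Z$ be their closure under lca, so $|Z|\le2\ell-1$. The original nodes of a component of $T\setminus Z$ are those of a set $T_s\setminus T_b$, where $b$ is in $Z$ or is a dummy leaf. While $x$ ranges over this component, the state at $b$ is fixed, and acceptance depends only on the state at $s$. So one vector $y$ represents the concept on the component. Single nodes of $Z$ are handled by the constant coordinate.

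Cut the preorder before and after each node of $Z$, and after each of its two subtrees. This gives at most $8\ell$ intervals, each contained in a component or consisting of one node of $Z$. Let $y_0,y_1,\dots$ be their vectors, let $i(x)$ be the preorder number of $x$, and let $\gamma_1<\gamma_2<\cdots$ be the cuts, viewed as half-integers. In
$$\sum_jM^{\,j\,i(x)-\gamma_1-\dots-\gamma_j}\langle f(x),y_j\rangle,$$
the exponent has its unique maximum at the interval containing $x$. For one sufficiently large $M$, the sum therefore has the correct sign for all $x$ and all parameters. It is linear in the vector $(M^{j\,i(x)}f(x))_{0\le j<8\ell}$. □

The next example shows that Theorem 7 is tight for $\ell\ge2$, even on strings over four letters. The use of the Borsuk–Ulam theorem to bound sign-rank follows [9, 15].

**Example 8** Let $m\ge2$ and $e=\lfloor\ell/2\rfloor$. We construct an automaton with $O(m)$ states and sign-rank at least $em(m-1)$.

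Three letters stand for generators of the monoid of all maps $[m]\to[m]$. A *block* has one entry for each such map, consisting of $\#$ followed by a word for the map. The string, in reading order, consists of $3e$ blocks and a final $\#$.

The automaton keeps a register in $[m]$. It applies to the register exactly those entries whose $\#$ carries a pebble. After the entry with the variable pebble it applies one more pebbled entry, and it accepts if the register is then 1.

For $i\in[e]$, choose $q_i\in[m]$ and $\emptyset\ne S_i\subsetneq[m]$. In block $3i-2$ put a parameter on the constant map $q_i$. In block $3i$ put one on the map sending $S_i$ to 1 and its complement to 2. A spare parameter shares a position with another. The variable pebble on the map $h$ in block $3i-1$ is accepted exactly if $h(q_i)\in S_i$. Suppose that vectors $x_{i,h}$ and $y_{\bar q,\bar S}$ in $\mathbb R^D$ represent this relation.

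Let $E$ be the space of real $m\times m$ matrices with zero row sums. For $z\in E$ put
$$w_z(q,S)=\max\Big(0,\ \min_{p\in S}z_{qp}-\max_{p\notin S}z_{qp}\Big).$$
The sum of these weights is $\|z\|=\sum_q(\max_pz_{qp}-\min_pz_{qp})$, which is a norm on $E$. If $\|z\|\le1$, spread the remaining weight $1-\|z\|$ uniformly to obtain a distribution $\pi_z$ on the pairs $(q,S)$. On the sphere $\max_i\|z_i\|=1$ in $E^e$, let $Y(\bar z)$ be the expectation of $y_{\bar q,\bar S}$ under $\pi_{z_1}\times\dots\times\pi_{z_e}$. The map $Y$ is continuous.

Take $i$ with $\|z_i\|=1$, and let $h(q)$ be the position of a maximum in row $q$ of $z_i$. Then $h(q)\in S$ on the support of $\pi_{z_i}$, and $h(q)\notin S$ on the support of $\pi_{-z_i}$. Hence
$$\langle x_{i,h},Y(\bar z)\rangle>0>\langle x_{i,h},Y(-\bar z)\rangle.$$
So $Y$ identifies no antipodal points, and the Borsuk–Ulam theorem gives $D\ge\dim E^e=em(m-1)$.

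## 5. Tree-like structures

We use clique-width for arbitrary relational vocabularies, as in [18, Definition 15].

**Theorem 9** *For every $w$ and every MSO formula $\varphi$ there is a $D$ such that $\operatorname{sr}(\varphi(\mathcal A))\le D$ for all structures $\mathcal A$ of clique-width at most $w$. Consequently $\operatorname{sr}(\mathcal C(\varphi,\mathcal A))\le D$ for every division of the free variables into example variables and parameters.*

*Proof:* By [18, Lemmas 9 and 16], there is an automaton $\mathfrak A$, depending only on $\varphi$, $w$ and the vocabulary, such that each such $\mathcal A$ has a parse tree $\mathcal T$ with $A\subseteq T$ and $\varphi(\mathcal A)=\mathfrak A(\mathcal T)$. Apply Theorem 5. □

**Remark 10** Theorem 9 cannot be obtained from its two-variable case by Boolean combinations. Color the pairs of leaves of a sufficiently high complete binary tree with a fixed number of colors. By the Ramsey theorem for leaf-ordered binary trees (see [6]), there are leaves $a<b<c<d$ branching as $((a,b),(c,d))$ whose six pairs have one color. The relation "$\operatorname{lca}(x,y)$ lies strictly below $\operatorname{lca}(y,z)$" contains $(a,b,c)$ but not $(b,c,d)$.

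## 6. Structures of bounded merge-width

Merge-width was introduced by Dreier and Toruńczyk [13]. We state the definition for ordered pairs. Resolving an unordered pair of classes, as in [13], takes two of our steps.

**Definition 11** A *construction sequence* of a binary structure $\mathcal A$ consists of partitions $P_1,\dots,P_\omega$ of $A$, each refining the next, and classes $X_t,Y_t\in P_t$. Let $R_0$ be the diagonal and $R_t=R_{t-1}\cup(X_t\times Y_t)$. We require that $R_\omega=A^2$ and that, for each $t$, all pairs in $R_t\setminus R_{t-1}$ belong to the same binary relations of $\mathcal A$.

The *radius-$\rho$ width* is the maximum, over $t$, of the number of classes of $P_t$ that meet one ball of radius $\rho$ in the undirected graph of $R_t$. Its minimum over all sequences is $\operatorname{mw}_\rho(\mathcal A)$. A class has *bounded merge-width* if each $\operatorname{mw}_\rho$ is bounded on it.

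Graph classes of bounded twin-width or bounded expansion have bounded merge-width [13, Theorems 1.4 and 1.6].

**Theorem 12** *For every FO formula $\varphi$ of a binary vocabulary there is a $\rho$ such that $\operatorname{sr}(\varphi(\mathcal A))$ is bounded in terms of $\varphi$ and $\operatorname{mw}_\rho(\mathcal A)$.*

We need Gaifman locality [16] with constants that do not depend on the number of predicates, so we include the standard argument. Write $\bar a\approx_p\bar b$ if $\bar a$ and $\bar b$ have the same $p$-type in their respective radius-$p$ neighborhoods in the Gaifman graph.

**Lemma 13** *For all $n,q$ there is a $p$ such that, in every binary structure, tuples $\bar a\approx_p\bar b$ of length at most $n$ have the same $q$-type.*

*Proof:* We use induction on $q$, the case $q=0$ being trivial. Let $p_0$ work for $n+1$ and $q-1$. Put $r=2p_0+1$ and $s=5^nr$. Bounded distances and $\approx_{p_0}$-classes are defined by local formulas whose quantifier rank does not depend on the vocabulary. So for large $p$, the relation $\bar a\approx_p\bar b$ implies:

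- $\bar a\approx_{p_0}\bar b$, and corresponding distances between entries agree up to $s$;
- for each $w$ within distance $s$ of $\bar a$ there is a $w'$ with $\bar aw\approx_{p_0}\bar bw'$;
- the same $\approx_{p_0}$-classes of elements occur within distance $r$ of $a_i$ and of $b_i$.

By symmetry and induction, it remains to find such a $w'$ when $w$ has distance more than $s$ from $\bar a$. Let $Z$ be the $\approx_{p_0}$-class of $w$. Any $w'\in Z$ at distance more than $r$ from $\bar b$ works, since both neighborhoods are then disjoint unions.

Suppose there is none. Start with $e=r$ and the set $J$ of indices $j$ with $b_j$ within distance $r$ of $Z$. The balls of radius $e$ around these $b_j$ cover $Z$. While two indices in $J$ have centers within distance $4e$, delete one and multiply $e$ by 5. The covering is preserved, and at the end $5e\le s$.

The elements $a_j$, $j\in J$, are now also pairwise more than $4e$ apart. Choose $z_j\in Z$ within distance $r$ of $a_j$. Together with $w$, these are $|J|+1$ elements of $Z$ that are pairwise more than $2e$ apart. They cannot be covered by $|J|$ balls of radius $e$, a contradiction. □

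*Proof of Theorem 12:* Let $\varphi$ have $n\ge1$ free variables. Take a construction sequence, and append a last step with $P_\omega=\{A\}$ and $X_\omega=Y_\omega=A$. Let $d_t$ be distance in the undirected graph of $R_{t-1}$.

For classes $C,C'\in P_t$, all pairs of $(C\times C')\setminus R_{t-1}$ are added at the same step, so they belong to the same relations. Complement those relations on $C\times C'$, and name the classes of $P_t$ by unary predicates. The resulting structure and the expansion of $\mathcal A$ by these predicates define each other without quantifiers. All edges of its Gaifman graph come from $R_{t-1}$. Thus Lemma 13 gives, for every $q$, numbers $q^+\ge q$ and $r_q$ with two properties for tuples of total length at most $n$:

- If $d_t(\bar u,\bar v)>r_q$, then $\operatorname{tp}^{P_t}_{q^+}(\bar u)$ and $\operatorname{tp}^{P_t}_{q^+}(\bar v)$ determine $\operatorname{tp}^{P_t}_q(\bar u\bar v)$.
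- The number of values of $\operatorname{tp}^{P_t}_q$ on tuples from a set $Z$ is bounded in terms of $n$, $q$, the vocabulary of $\mathcal A$, and the number of classes within $d_t$-distance $r_q$ of $Z$.

The second property holds because all other class predicates are empty in the relevant neighborhoods.

Let $q_n$ be the quantifier rank of $\varphi$, and put $q_{j-1}=q_j^+$. Set
$$r=\max_jr_{q_j},\qquad L=n(2r+2),\qquad\rho=3L+4.$$
From now on, "bounded" means bounded in terms of $\varphi$ and the radius-$\rho$ width.

Fix $a_t\in X_t$, and let $M_t(e)=\{v\mid d_t(v,X_t\cup Y_t)\le e\}$. The set $X_t\cup Y_t$ has $d_{t+1}$-diameter at most 2. The *state* $\operatorname{st}_t(\bar u)$ of a $j$-tuple consists of $\operatorname{tp}^{P_t}_{q_j}(\bar u)$ and all distances $d_t(u_i,C)$ for $C\in P_t$, with values above $L$ replaced by $\infty$. States have three properties.

**(S1)** $\operatorname{st}_t(\bar u)$ determines $\operatorname{st}_{t+1}(\bar u)$. For the types this is clear. For the distances, considering the first new edge on a shortest path gives
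$$d_{t+1}(u,C)=\min\{d_t(u,C),\ d_t(u,X_t)+1+d_{t+1}(Y_t,C),\ d_t(u,Y_t)+1+d_{t+1}(X_t,C)\}.$$

**(S2)** Tuples within $d_{t+1}$-distance $2L+4$ of $a_t$ have boundedly many states at time $t$. Indeed, only classes meeting the ball of radius $\rho$ around $a_t$ matter.

**(S3)** If $\bar u$ splits into two nonempty subtuples at $d_t$-distance more than $r$, their states determine $\operatorname{st}_t(\bar u)$.

*Step 1: linking times.* Let $\tau(u,v)$ be the least $t$ with $u,v\in M_t(r)$. If $t>\tau(u,v)$, then $d_t(u,v)\le2r+2$. If $u\ne v$ and $t\le\tau(u,v)$, then $d_t(u,v)>r$. To see the latter, take the least $s$ with $d_{s+1}(u,v)\le r$. A shortest path uses an edge added at step $s$, and its first and last such edges show that $u,v\in M_s(r)$.

Consider the list with rectangles $M_t(r)\times M_t(r)$, with both sides partitioned by $\operatorname{st}_t$. By (S1) it is a rectangle list. All neighbors of $M_t(r)$ at step $t$ lie within $d_{t+1}$-distance $3r+4$ of $a_t$. By (S2) and Lemma 4, $\operatorname{sel}(\tau)$ is bounded.

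*Step 2: a tuple as one argument.* For $\bar u\in M_t(L)^j$ put $h_j(t,\bar u)=(t,\operatorname{st}_t(\bar u))$. We regard $h_j$ as a partial function of *two* arguments, from $[\omega]$ and from $A^j$.

Use the rectangles $\{t\}\times M_t(L)^j$. At step $t$, partition $A^j$ by $\operatorname{st}_t$. Keep the times $s\ge t$ as singletons, and group the times $s<t$ by the class of $a_s$ in $P_t$. The neighbors of $\{t\}$ lie in boundedly many classes by (S2). If $s\le t$ is a neighbor of $M_t(L)^j$, then $M_s(L)$ meets $M_t(L)$, so $d_{t+1}(a_s,a_t)\le2L+4$. These times also lie in boundedly many classes. By Lemma 4, $\operatorname{sel}(h_j)$ is bounded.

*Step 3: separate arguments.* Let $g_j$ be $h_j$ regarded as a function of the $j+1$ arguments $t,u_1,\dots,u_j$. We bound $\operatorname{sel}(g_j)$ by induction on $j$. We have $g_1=h_1$.

Let $j>1$. By Step 1 and Lemma 2, we may fix the equality pattern of $\bar u$ and the order pattern of $t$ and the numbers $\tau(u_i,u_{i'})$. If an entry is repeated, $g_j$ is determined by $g_{j-1}$. So assume the entries are distinct.

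Let $s$ be least such that the pairs $\{i,i'\}$ with $\tau(u_i,u_{i'})\le s$ form a connected graph on $[j]$. Let $J$ be the component of 1 in the graph of pairs with $\tau<s$, and let $J'$ be its nonempty complement. The fixed pattern determines $J$, a pair whose linking time is $s$, and whether $t\le s$. Hence $t'=\min(t,s)$ has bounded selection rank.

By Step 1, $d_{t'}(\bar u_J,\bar u_{J'})>r$. Every index is connected to an endpoint of a pair with $\tau=s$ through fewer than $j$ pairs with $\tau<s$. So all entries lie in $M_s(L)$, and therefore in $M_{t'}(L)$.

For each time, number the boundedly many states of $|J'|$-tuples allowed by (S2). By induction and Lemma 2, the pair consisting of $g_{|J|}(t',\bar u_J)$ and the number of $\operatorname{st}_{t'}(\bar u_{J'})$ has bounded selection rank. By (S3) it determines $t'$ and $\operatorname{st}_{t'}(\bar u)$. Map it to a chosen element $\bar u^*\in A^j$ with this state at time $t'$. By (S1),
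$$g_j(t,u_1,\dots,u_j)=h_j(t,\bar u^*).$$
Step 2 and Lemma 2(b) complete the induction.

Finally, $g_n(\omega,\bar u)$ is defined for all $\bar u$ and determines the truth of $\varphi(\bar u)$. □

## 7. Monadically dependent structures

Adding unary predicates preserves bounded local clique-width. So by [18, Theorem 27], classes of bounded local clique-width are monadically dependent. Their sign-rank need not be bounded (Example 24), but for binary structures it grows more slowly than any power.

**Theorem 14** *Let $K$ be a monadically dependent class of binary structures, let $\varphi(x_1,\dots,x_n)$ be an FO formula, and let $\varepsilon>0$. There is a $c$ such that for all $\mathcal A\in K$ and all nonempty $U\subseteq A$, the restriction of $\varphi(\mathcal A)$ to $U^n$ has sign-rank at most $c|U|^\varepsilon$.*

Until the end of the proof, $K$ is a monadically dependent class of binary structures, and constants may depend on $K$. We use the Sauer–Shelah lemma, by which a family of VC-dimension $d$ has $O(N^d)$ traces on $N$ points. We also use the $\varepsilon$-net theorem [20]: for a family of bounded VC-dimension on $Y$, some set of $O(\varepsilon^{-2})$ points meets all members larger than $\varepsilon|Y|$. Two further results are needed.

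**Theorem 15 (Dreier, Mählmann, McCarty, Pilipczuk, Toruńczyk [10])** *For every monadically dependent graph class and $\varepsilon>0$ there is a $c$ such that, in every graph of the class, vertex neighborhoods have at most $c|Z|^{1+\varepsilon}$ traces on any nonempty vertex set $Z$.*

**Theorem 16 (Welzl [26])** *Let $d>1$ be real. Suppose that, for all $m\ge1$, any $m$ members of a family of subsets of an $N$-element set divide it into at most $cm^d$ cells. Then the set has a linear order in which every member separates $O_{c,d}(N^{1-1/d}\log N)$ consecutive pairs.*

**Corollary 17** *For every formula $\psi(x,z)$ and $\varepsilon>0$ there is a $c$ such that every nonempty $Y\subseteq A$, for $\mathcal A\in K$, has a linear order in which each set $\{x\in Y\mid\mathcal A\models\psi(x,z)\}$ is a union of at most $c|Y|^\varepsilon$ intervals.*

*Proof:* For $Z\subseteq A$, join $x\notin Z$ to $z\in Z$ when $\psi(x,z)$ holds. These graphs form a monadically dependent class. By Theorem 15, the sets indexed by $Z$ divide $A$ into $O(|Z|^{1+\varepsilon})$ cells, since the elements of $Z$ add at most $|Z|$ cells. Apply Theorem 16. □

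The next lemma counts types. Type counting in monadically dependent classes also plays a central role in [12].

**Lemma 18** *Suppose a binary symbol $P$ is an equivalence relation in all members of $K$. For all $n,q$ there is an $a$ such that $\operatorname{tp}^P_q$ takes at most $(2|P|)^a$ values on $A^n$.*

*Proof:* Equality of these types is defined by a fixed formula $\bar x\equiv_q\bar y$. For $q=0$ it compares atomic types and $P$-classes. For larger $q$ it states the back-and-forth condition.

The bound is clear for $q=0$. For the induction step, choose one representative $\bar c$ of each $q$-type of $(n+1)$-tuples. The $(q+1)$-type of $\bar u$ is determined by the set of representatives satisfying $\exists w\,(\bar uw\equiv_q\bar c)$. This formula has bounded VC-dimension, so the Sauer–Shelah lemma applies. □

We now surround each element by nested layers, with few atomic types across each layer. The idea comes from the insulators of [11] and from flip-separability [7]. Here we need the layers to be definable and the bounds to be polynomial.

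A formula $\beta(x,z)$ defines sets $B(x)=\{z\mid\mathcal A\models\beta(x,z)\}$. Call $B$ *$\delta$-light on $Y$* if each $z\in A$ lies in $B(x)$ for at most $\delta|Y|$ elements $x\in Y$. An element $z$ *separates* $v$ and $v'$ if $\operatorname{atp}(v,z)\ne\operatorname{atp}(v',z)$. Put
$$\operatorname{Dis}(v,v')=\{x\in Y\mid\text{some }z\in B(x)\text{ separates }v\text{ and }v'\}.$$

**Lemma 19** *For every $\beta$ there is an $a\ge1$ such that the following holds for $\mathcal A\in K$, nonempty $Y\subseteq A$ and $0<\varepsilon\le1/2$. If $B$ is $\varepsilon^a$-light on $Y$, and $S\subseteq A$ satisfies $|\operatorname{Dis}(v,v')|>\varepsilon|Y|$ for all distinct $v,v'\in S$, then $|S|\le\varepsilon^{-a}$.*

*Proof:* Let $Z$ be a new unary predicate, and let $\theta(x;v,v')$ say that some element of $Z\cap B(x)$ separates $v$ and $v'$. Choose $d$ larger than the VC-dimension of $\theta$ on all expansions, and put $p=2^d$.

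Suppose $|S|>\varepsilon^{-a}$. Apply the Sauer–Shelah lemma and Theorem 16 to the sets defined by atomic formulas. This orders $S$ so that each $z$ separates at most a fraction $\kappa=c|S|^{-b}$ of the consecutive pairs, where $b,c>0$ depend only on $K$.

For each consecutive pair $e$ and each $x\in\operatorname{Dis}(e)$, fix a witness $z(e,x)\in B(x)$ separating $e$. Choose consecutive pairs $e_1,\dots,e_p$ and elements $x_1,\dots,x_d\in Y$ uniformly and independently. By two applications of Jensen's inequality, all witnesses $z_{ij}=z(e_i,x_j)$ exist with probability at least $\varepsilon^{pd}$.

For $i'\ne i$, the probability that $z_{ij}$ exists and separates $e_{i'}$ is at most $\kappa$. For $j'\ne j$, the probability that it exists and lies in $B(x_{j'})$ is at most $\varepsilon^a$. If $a$ is large in terms of $b,c,d$, then
$$p^2d^2(\kappa+\varepsilon^a)<\varepsilon^{pd}$$
for all $\varepsilon\le1/2$. So in some outcome all witnesses exist and none of these events occurs.

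List the subsets of $[d]$ as $I_1,\dots,I_p$, and let $Z=\{z_{ij}\mid j\in I_i\}$. Then $\theta(x_j;e_i)$ holds exactly if $j\in I_i$. Thus $\theta$ shatters $d$ elements, a contradiction. □

**Lemma 20** *For every $r$ there are an $a\ge1$ and formulas $\beta_0,\dots,\beta_r$, using additional unary predicates, with the following property. Let $\mathcal A\in K$, $0<\varepsilon\le1/2$, and $Y\subseteq A$ with $|Y|\ge\varepsilon^{-a}$. In some expansion of $\mathcal A$:*

1. *$\{x\}=B_0(x)\subseteq\dots\subseteq B_r(x)$ for $x\in Y$, and $B_r$ is $\varepsilon$-light on $Y$.*
2. *For each $i<r$ there is a map $\sigma_i:A\to A$ with at most $\varepsilon^{-a}$ values such that, for $x\in Y$ and $v\notin B_{i+1}(x)$, no element of $B_i(x)$ separates $v$ and $\sigma_i(v)$ in $\mathcal A$.*

*Proof:* For $r=0$ take $a=1$. To pass from $r$ to $r+1$, let $a'$ be given by Lemma 19 for $\beta_r$ and the class of expansions. Apply the induction hypothesis with $\delta=(\varepsilon/4)^{a'}$ in place of $\varepsilon$. Define $\operatorname{Dis}$ using $B_r$.

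Take a maximal set $S$ with $|\operatorname{Dis}(s,s')|>\varepsilon|Y|/4$ for distinct $s,s'\in S$. Then $|S|\le1/\delta$. The sets $\operatorname{Dis}(v',s)\setminus\operatorname{Dis}(v,s)$ form a definable family. So some $T\subseteq Y$ of size $O(\varepsilon^{-2})$ meets all of them that are larger than $\varepsilon|Y|/4$. Define
$$v\sim v'\iff\operatorname{Dis}(v,s)\cap T=\operatorname{Dis}(v',s)\cap T\ \text{ for all }s\in S.$$
With predicates for $S$ and $T$, this is expressed by a fixed formula. By the Sauer–Shelah lemma on $S\times T$, it has $\varepsilon^{-O(1)}$ classes.

Suppose $v\sim v'$. By maximality, some $s\in S$ has $|\operatorname{Dis}(v,s)|\le\varepsilon|Y|/4$. The set $\operatorname{Dis}(v',s)\setminus\operatorname{Dis}(v,s)$ misses $T$, so it obeys the same bound. Since $\operatorname{Dis}(v,v')\subseteq\operatorname{Dis}(v,s)\cup\operatorname{Dis}(v',s)$, we get $|\operatorname{Dis}(v,v')|\le\varepsilon|Y|/2$.

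Mark one representative of each $\sim$-class by a third predicate, and let $\sigma_r(v)$ be the representative of $v$. Put
$$B_{r+1}(x)=B_r(x)\cup\{v\mid x\in\operatorname{Dis}(v,\sigma_r(v))\}.$$
This is defined by a fixed formula, satisfies (2), and is $(\delta+\varepsilon/2)$-light. All size requirements are bounded by a fixed power of $1/\varepsilon$. □

Theorem 14 follows from the next lemma, by taking $P$ with one class and $q$ the quantifier rank of $\varphi$. The induction requires that the exponent $a$ not depend on $\varepsilon$.

**Lemma 21** *Let $K$ and $P$ be as in Lemma 18. For all $n,q$ there is an $a$ such that for every $\varepsilon>0$ there is a $c$ with the following property. For $\mathcal A\in K$ and nonempty $U\subseteq A$, the function $\operatorname{tp}^P_q$ on $U^n$ has selection rank at most $c|P|^a|U|^\varepsilon$.*

*Proof:* We use induction on $n$, for all classes $K$ at once. The case $n=1$ is Lemma 2(a). Let $n\ge2$ and $r=n2^{q+1}$.

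*Step 1: splitting along layers.* Given sets $L_0\subseteq\dots\subseteq L_r\subseteq A$, the *level* of $v$ is the least $i$ with $v\in L_i$, or $r+1$ if there is none. Call $v,v'$ $P'$-equivalent if they are $P$-equivalent, have the same level, and are separated in $\mathcal A$ by no element whose level differs from theirs by at least 2. Let $K'$ consist of all members of $K$ expanded by any such $L_0,\dots,L_r$ and by $P'$. Since $P'$ is definable, $K'$ is monadically dependent.

Suppose all levels in $\bar v$ exceed all levels in $\bar u$ by at least $2^{q+1}$. We claim that $\operatorname{tp}^{P'}_q(\bar u)$ and $\operatorname{tp}^{P'}_q(\bar v)$ determine $\operatorname{tp}^{P'}_q(\bar u\bar v)$. Note that types determine levels. For $q=0$, the definition of $P'$ gives
$$\operatorname{atp}(u,v)=\operatorname{atp}(u',v)=\operatorname{atp}(u',v')$$
for corresponding entries. For $q>0$, a new element can be attached to $\bar u$ or to $\bar v$ so that a gap of at least $2^q$ remains. Answer it using the type of that side, and apply the claim for $q-1$.

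*Step 2: a tree of regions.* We may assume $N=|U|\ge2$. Fix an integer $h$, to be chosen at the end, and let $k=\lceil N^{1/h}\rceil$. We write $N^{o(1)}$ for a quantity that, for fixed $h$ and every $\gamma>0$, is $O(N^\gamma)$ uniformly in $\mathcal A$ and $U$. The exponents $a_0,a_1,\dots$ will not depend on $h$. Let $a_0$ be given by Lemma 20.

We build a rooted tree. Each node has a *core* $Y$ and a *region* $X\supseteq Y$, and both are $U$ at the root. Each node other than the root also has layers $L_0\subseteq\dots\subseteq L_r$, where $L_0$ is its core. There are two cases.

- If $|Y|<k^{a_0}$, create one leaf for each $x\in Y$. Its core, region and layers all equal $\{x\}$.
- Otherwise apply Lemma 20 to $Y$ with $1/k$ in place of $\varepsilon$, and order $Y$ by Corollary 17 for $\beta_r$. Cut this order into $k$ blocks whose sizes differ by at most one. Each block $Y'$ is the core of a child, with layers $L_i=\bigcup_{x\in Y'}B_i(x)$ and region $X\cap L_r$.

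The tree has depth at most $h+1$, and each node has at most $k^{a_0}$ children.

In the second case, a set $\{x\in Y\mid z\in B_r(x)\}$ has at most $|Y|/k$ elements and consists of $N^{o(1)}$ intervals. It contains at most one whole block, so it meets $N^{o(1)}$ blocks. Thus each element lies in the regions of $N^{o(1)}$ children of any one node. Regions shrink along branches, so each element lies in $N^{o(1)}$ regions altogether.

The layers of a non-root node $\mu$ define a structure $\mathcal A_\mu\in K'$ with an equivalence $P'_\mu$. We claim that
$$|P'_\mu|\le|P|k^{a_1}.$$
For leaves this is clear. For other nodes, Lemma 20(2) shows that every $v\notin L_{i+1}$ agrees with $\sigma_i(v)$ on all of $L_i$. Let $v$ have level $j$. Its atomic types with the elements of level at most $j-2$ are determined by $\sigma_{j-2}(v)$. Those with the elements of level at least $j+2$ are determined by its atomic types with the at most $k^{a_0}$ values of $\sigma_j$. The Sauer–Shelah lemma proves the claim.

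*Step 3: evaluation.* Given $\bar u\in U^n$, consider the branch of nodes whose cores contain $u_1$. Let $\nu$ be the deepest node on it whose region contains all entries of $\bar u$.

The branch is a function of $u_1$. The depth of $\nu$, and whether $\nu$ is a leaf, are determined by the length of the branch and at most $n(h+2)$ tests of membership in regions. By Lemma 2(c),(e), this information has selection rank $N^{o(1)}$. It has $O(h)$ values, so we may fix it at the cost of a factor $N^{o(1)}$.

If $\nu$ is a leaf, all entries equal $u_1$ and we are done. Otherwise let $\mu$ be the child of $\nu$ on the branch, which is now a function of $u_1$. In $\mathcal A_\mu$ the element $u_1$ has level 0, and some entry has level $r+1$.

For each non-root node $\mu$, let $W_\mu$ be the region of its parent. Then $\bar u\in W_\mu^n$, and each element belongs to at most $\Omega=k^{a_0}N^{o(1)}$ of the sets $W_\mu$. By Lemma 2(c),(e), the vector of levels of $\bar u$ has selection rank at most $((r+2)\Omega)^n$. Fix this vector too. By the choice of $r$, it gives a partition of $[n]$ into nonempty sets $J,J'$ whose levels are separated by a gap of at least $2^{q+1}$.

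By the induction hypothesis for $K'$ and Lemma 2(e), both functions
$$\bar u\mapsto\big(\mu,\operatorname{tp}^{P'_\mu}_q(\bar u_J)\big),\qquad\bar u\mapsto\big(\mu,\operatorname{tp}^{P'_\mu}_q(\bar u_{J'})\big)$$
have selection rank at most $(|P|k)^{a_2}N^{o(1)}$. By Lemma 18, the second type has at most $(|P|k)^{a_3}$ values for each $\mu$. Number these values separately for each $\mu$, and pair the number with the first function by Lemma 2(c). By Step 1, this pair determines $\operatorname{tp}^P_q(\bar u)$.

Altogether, the selection rank is at most $(|P|k)^aN^{o(1)}$, where $a$ does not depend on $h$. Choose $h>2a/\varepsilon$. Then $k^a\le2^aN^{\varepsilon/2}$, and the lemma follows. □

This completes the proof of Theorem 14. For an arbitrary class $K$, let $s_{\varphi,K}(N)$ be the largest sign-rank of a concept class $\mathcal C(\varphi,\mathcal A)$, $\mathcal A\in K$, restricted to at most $N$ examples. Always $s_{\varphi,K}(N)\le N$.

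**Corollary 22** *Let $K$ be a class of binary structures. If $K$ is monadically dependent, then $s_{\varphi,K}(N)\le N^{o(1)}$ for every FO formula $\varphi(\bar x,\bar y)$. If $K$ is closed under induced substructures and not monadically dependent, then some FO formula has $s_{\varphi,K}(N)=N$ for all $N$.*

*Proof:* In the first case there are $N^{O(1)}$ traces on $N$ examples. Choose one parameter tuple for each trace, and apply Theorem 14 to the entries of these tuples and of the examples.

Braunfeld and Laskowski [8] proved that a hereditary class on which all FO formulas have bounded VC-dimension is monadically dependent. So in the second case some formula shatters sets of every size. □

**Corollary 23** *Let $K$ be a graph class closed under subgraphs.*

1. *If $K$ has bounded expansion, then $s_{\varphi,K}$ is bounded for every FO formula $\varphi$.*
2. *If $K$ is nowhere dense but does not have bounded expansion, then $s_{\varphi,K}(N)\le N^{o(1)}$ for every $\varphi$, and $s_{\varphi,K}$ is unbounded for some $\varphi$.*
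3. *Otherwise $s_{\varphi,K}(N)=N$ for some $\varphi$ and all $N$.*

*Proof:* Part (1) follows from Theorem 12. Such a class is monadically dependent exactly if it is nowhere dense [1]. So by Corollary 22, only the lower bound in (2) remains. We use the counting method of [2].

By the characterization of bounded expansion through shallow topological minors [22] and the pigeonhole principle, there is a $p\ge0$ such that $K$ contains the exact $p$-subdivisions of graphs $H$ of arbitrarily large average degree. Let $\varphi(x,y)$ say that $x$ and $y$ have distance at most $p+1$. Suppose its sign-rank on $K$ is at most $D$.

The subdivisions of all spanning subgraphs of $H$ lie in $K$. So the $M=|E(H)|$ quadratic polynomials $\langle x_u,y_v\rangle$, one for each edge $uv$, take all $2^M$ strict sign patterns. They have $k=2D|V(H)|$ real variables. For $M\ge k$, Warren's theorem [25] allows at most $(8eM/k)^k$ patterns. This bounds $M/k$, and hence the average degree of $H$, a contradiction. □

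**Example 24** Consider the graphs whose maximum degree is at most their girth. A neighborhood of radius $r$ is a tree, or it lies in a graph of degree at most $2r+1$ and has bounded size. So the class has bounded local clique-width. It is closed under subgraphs and has unbounded average degree. The last argument, with $p=0$, shows that its sign-rank is unbounded. Thus the bound of Theorem 14 cannot be made constant under the hypothesis of [18, Theorem 27].

## 8. Conclusions

The MSO-definable concept classes that Grohe and Turán showed to have bounded VC-dimension are classes of half-spaces of bounded dimension. For first-order logic on binary structures, bounded merge-width gives the same conclusion. Among hereditary classes of such structures, monadic dependence is exactly the condition for subpolynomial dimension.

Our bounds concern dimension only. The constructions use numbers of very different magnitudes, and we claim neither a large margin nor an efficient way of computing the vectors.

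Theorem 9 holds for all relational vocabularies, but our proof of Theorem 14 needs binary ones. We do not know whether this restriction can be removed. It also remains open which hereditary classes give every first-order formula bounded sign-rank, and whether the exponent $n-1$ in Theorem 5 is optimal for all $n$.

## References

[1] H. Adler and I. Adler. Interpreting nowhere dense graph classes as a classical notion of model theory. *European Journal of Combinatorics*, 36, 2014.

[2] N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. In *FOCS*, 1985.

[3] N. Alon, S. Moran, and A. Yehudayoff. Sign rank versus VC dimension. arXiv:1503.07648.

[4] J.T. Baldwin and S. Shelah. Second-order quantifiers and the complexity of theories. *Notre Dame Journal of Formal Logic*, 26, 1985.

[5] R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 50, 1995.

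[6] M. Bodirsky. Ramsey classes: examples and constructions. In *Surveys in Combinatorics*, Cambridge University Press, 2015.

[7] É. Bonnet, S. Braunfeld, I. Eleftheriadis, C. Geniet, N. Mählmann, M. Pilipczuk, W. Przybyszewski, and S. Toruńczyk. Separability properties of monadically dependent graph classes. In *ICALP*, 2025.

[8] S. Braunfeld and M.C. Laskowski. Existential characterizations of monadic NIP. arXiv:2209.05120.

[9] B. Chornomaz, S. Moran, and T. Waknine. Spherical dimension. In *COLT*, 2025.

[10] J. Dreier, N. Mählmann, R. McCarty, M. Pilipczuk, and S. Toruńczyk. Neighborhood complexity and radius-1 merge-width in monadically dependent graph classes. arXiv:2607.10941.

[11] J. Dreier, N. Mählmann, and S. Toruńczyk. Flip-breakability: a combinatorial dichotomy for monadically dependent graph classes. In *STOC*, 2024.

[12] J. Dreier, N. Mählmann, and S. Toruńczyk. First-order model checking on monadically dependent graph classes. arXiv:2611.08143.

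[13] J. Dreier and S. Toruńczyk. Merge-width and first-order model checking. arXiv:2502.18065.

[14] L. Esperet, N. Harms, and A. Kupavskii. Sketching distances in monotone graph classes. arXiv:2202.09253.

[15] F. Frick, K. Hosseini, and A. Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510.

[16] H. Gaifman. On local and non-local properties. In *Logic Colloquium '81*, North Holland, 1982.

[17] J. Gajarský, M. Pilipczuk, W. Przybyszewski, and S. Toruńczyk. Twin-width and types. arXiv:2206.08248. (The tracking of types along a sequence of partitions in Section 6 follows this paper and [13].)

[18] M. Grohe and Gy. Turán. Learnability and definability in trees and similar structures. *Theory of Computing Systems*, 37, 2004. Numbering follows the version of May 29, 2003.

[19] H. Hatami, P. Hatami, W. Pires, R. Tao, and R. Zhao. Lower bound methods for sign-rank and their limitations. In *RANDOM*, 2022.

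[20] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[21] G. Joret, P. Micek, M. Pilipczuk, and B. Walczak. Cliquewidth and dimension. arXiv:2308.11950.

[22] J. Nešetřil and P. Ossona de Mendez. *Sparsity: Graphs, Structures, and Algorithms*. Springer, 2012.

[23] A. Paszke and M. Pilipczuk. VC density of set systems definable in tree-like graphs. arXiv:2003.14177.

[24] M. Pilipczuk, S. Siebertz, and S. Toruńczyk. On the number of types in sparse graphs. In *LICS*, 2018.

[25] H.E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

[26] E. Welzl. Partition trees for triangle counting and other range searching problems. In *Symposium on Computational Geometry*, 1988.
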